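# The Distributed Information Bottleneck with Dependent Views: A Bipartite Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed information bottleneck, views $X_1,\dots,X_K$ are encoded separately so as to retain information about a target $Y$. Its single-letter formula, and the training cost derived from it, give the optimal relevance-complexity tradeoff when the views are independent given $Y$. We ask whether they remain nearly optimal when the views are nearly independent given $Y$, whatever the alphabet sizes. The answer is decided by the graph of conditional dependence between the views. If the graph is bipartite, which covers every source with two views, the formula overestimates the complexity of encoder $k$ by at most $I(X_k;X_{\mathcal K\setminus k}|Y)$, and this bound is attained. If the graph has an odd cycle, no such bound exists. Three views with arbitrarily weak conditional dependence can admit a code that beats all single-letter encoders by an arbitrarily large amount, in relevance and complexity at once. For graphs of chromatic number $\chi\ge3$ we give an outer bound that loses a factor $\chi/2$. We also obtain corresponding results for the Berger–Tung sum rate under general distortion measures.

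## I. Introduction

An information-theoretic training cost is most useful when its value describes what codes can and cannot do. The Information Bottleneck (IB) of Tishby, Pereira and Bialek [1] has this property, because it solves a remote source coding problem under logarithmic loss. Estella Aguerri and Zaidi [2] extended the method to $K$ encoders, the $k$-th of which maps a view $X_k$ to a representation $U_k$. Up to an additive constant, their distributed IB (DIB) cost for encoders $\mathbf P=\{P_{U_k|X_k}\}$ is

$$\mathcal L_s(\mathbf P)=I(Y;U_1,\dots,U_K)-s\sum_{k=1}^K I(X_k;U_k|Y).\tag{1}$$

They justify it through the solution of the log-loss CEO problem by Courtade and Weissman [3], which requires the views to be independent given $Y$. They observe in [2, Remark 4] that real views may violate this condition. Their algorithms can still be run, but the cost loses its interpretation, and the exact tradeoff is an open problem.

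For dependent views, the Berger–Tung scheme [4], [5] remains available, and Pichler, Piantanida and Matz [6] study it under mutual information criteria. It is not always optimal. The known improvements exploit an algebraic relation between the sources [7], [8], or a common or nearly common component [9], [10]. On the converse side, the results of Gastpar [11] and of Wagner and Anantharam [12] condition on a variable that makes the observations independent. The information in the cheapest such variable is Wyner's common information [13], which can be arbitrarily large even when the mutual information is small. Recent work on two encoders [14], [15] treats low distortions or particular binary sources.

In this paper we ask whether the error of the DIB formula is controlled by the amount of conditional dependence, measured by

$$\kappa_k:=I(X_k;X_{\mathcal K\setminus k}|Y),\qquad \kappa:=\sum_{k=1}^K\kappa_k.\tag{2}$$

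Views are typically high-dimensional, so we want bounds that do not involve their alphabets. We show that such a bound exists if and only if the dependence graph of the views is bipartite.

### A. Example: Overlapping Views

Two cameras filming one object share its pose and lighting, so their images are dependent given its label. Their dependence graph is a single edge, and our positive result applies without any further assumption. It also applies to frames that form a Markov chain given the label, to tree-augmented naive Bayes models [16], and to image patches with nearest-neighbor interactions on a square grid. Three cameras that overlap pairwise form a triangle, the smallest graph for which the guarantee fails.

### B. Main Contributions

- In Section III-A we derive an outer bound for arbitrary sources. For bipartite graphs it is the region of [2] with the $k$-th complexity shifted by $\kappa_k$. The shift is optimal.
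- In Section III-B we deduce that, for bipartite graphs, every maximizer of (1) has sum complexity within $\kappa$ of the best code with the same relevance.
- In Section III-C we show that for every other graph the gap is unbounded, however small $\kappa>0$ is.
- In Section III-D we treat general distortion measures. For two sources, the Berger–Tung sum rate is within $I(X_1;X_2)$ of optimal. For three nearly independent sources, it can be too large by a factor approaching $4/3$.

The outer bound builds on a device of Kaspi [17] and of Barak, Braverman, Chen and Rao [18], who condition on the past of one source and the future of the other. The counterexample uses the flat-source argument of Chor and Goldreich [19] and the collision estimate behind the leftover hash lemma [20].

### C. Notation

Alphabets are finite and logarithms are natural. We write $\mathcal K=\{1,\dots,K\}$, $X_{\mathcal S}=(X_k)_{k\in\mathcal S}$, $\mathcal S^c=\mathcal K\setminus\mathcal S$ and $R_{\rm sum}=\sum_kR_k$. A variable written without its encoder index is the whole tuple, so that $X=X_{\mathcal K}$ and $U=U_{\mathcal K}$. The $i$-th sample of view $k$ is $X_{k,i}$.

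## II. Problem Formulation

The samples $(X_{\mathcal K,i},Y_i)$, $i=1,\dots,n$, are i.i.d. with an arbitrary pmf $p(x,y)$. Encoder $k$ produces an index $J_k=\phi_k(X_k^n)$. Mutual information is convex in the channel, so randomized encoders bring no gain.

**Definition 1.** A nonnegative tuple $(\Delta,R_1,\dots,R_K)$ is achievable if, for some $n$, there are encoders such that $J_k$ takes at most $e^{nR_k}$ values and $I(Y^n;J_{\mathcal K})\ge n\Delta$. The relevance-complexity region $\mathcal{RI}$ is the closure of the set of achievable tuples.

By *single-letter encoders* we mean variables $(U,T)$ whose joint pmf with the source has the form

$$p(t)\,p(x,y)\prod_{k}p(u_k|x_k,t).\tag{3}$$

The region $\mathcal{RI}_1$ consists of the nonnegative tuples that satisfy, for some such pmf,

$$\Delta\le\sum_{k\in\mathcal S}\big[R_k-I(X_k;U_k|Y,T)\big]+I(Y;U_{\mathcal S^c}|T)\quad\text{for all }\mathcal S\subseteq\mathcal K.\tag{4}$$

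The support lemma [21, Appendix C] bounds the alphabets of $U_k$ and $T$, so $\mathcal{RI}_1$ is closed. Theorem 1 of [2] states that $\mathcal{RI}=\mathcal{RI}_1$ when $\kappa=0$.

We use the Berger–Tung theorem [4], [5] in the following form, valid for every source. For any pmf (3), the tuple $(I(Y;U|T),R_1,\dots,R_K)$ lies in $\mathcal{RI}$ whenever

$$\sum_{k\in\mathcal S}R_k\ge I(X_{\mathcal S};U_{\mathcal S}|U_{\mathcal S^c},T)\quad\text{for all }\mathcal S\subseteq\mathcal K.\tag{5}$$

The least sum rate allowed by (5) is $I(X;U|T)$.

**Definition 2.** Let $G$ be a graph on $\mathcal K$. The source is *$G$-Markov* if $p(x|y)=\prod_{\mathcal C}f_{\mathcal C}(x_{\mathcal C},y)$ for some nonnegative functions $f_{\mathcal C}$ indexed by the cliques of $G$.

Every source is $G$-Markov for the complete graph. The empty graph gives the setting of [2].

## III. Relevance-Complexity Tradeoffs for Dependent Views

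### A. Inner and Outer Bounds

**Theorem 1.** *For every source, $\mathcal{RI}_1\subseteq\mathcal{RI}$. Suppose that the source is $G$-Markov and that $G$ has a proper coloring with $\chi\ge2$ colors. Then for each $(\Delta,R_1,\dots,R_K)\in\mathcal{RI}$ there are $r_k\ge0$ with $\sum_kr_k\le R_{\rm sum}-\Delta$ such that*

$$\Big(\Delta,\ \big(R_k+\kappa_k+(\tfrac\chi2-1)\,r_k\big)_{k\in\mathcal K}\Big)\in\mathcal{RI}_1.\tag{6}$$

*In particular, if $G$ is bipartite, then $(\Delta,R_1+\kappa_1,\dots,R_K+\kappa_K)\in\mathcal{RI}_1$.*

*Proof.* See Section IV-A. ∎

**Remark 1.** For $K=2$, Theorem 1 determines the region of every source to within $I(X_1;X_2|Y)$ per encoder, with no loss of relevance. For $\kappa=0$ it recovers the characterization in [2], [3].

The shift cannot be reduced, as the source of Körner and Marton shows.

**Proposition 1.** *Let $X_1$ be a uniform bit, let $Y$ be an independent nonconstant bit, and let $X_2=X_1\oplus Y$. Then $(H(Y),H(Y),H(Y))\in\mathcal{RI}$, while $(H(Y),R_1,R_2)\in\mathcal{RI}_1$ requires $R_k\ge H(Y)+\kappa_k$ for $k=1,2$.*

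*Proof.* Rates slightly above $H(Y)$ suffice to recover $Y^n$ with vanishing error probability [7]. Fano's inequality then gives the first claim.

For the second, (4) with $\mathcal S=\emptyset$ makes $Y$ a function of $(U,T)$. All four values of $(X_1,X_2)$ have positive probability, so $X_k$ must be a function of $(U_k,T)$. Hence $I(X_k;U_k|Y,T)=\log2=\kappa_k$. Each view alone is independent of $Y$, and (4) with $\mathcal S=\{k\}$ gives the bound. ∎

### B. The DIB Cost

To encoders $\mathbf P$, the method of [2] assigns the relevance $\Delta_{\mathbf P}=I(Y;U)$ and the sum complexity $R_{\mathbf P}=I(Y;U)+\sum_kI(X_k;U_k|Y)$. Thus $\mathcal L_s(\mathbf P)=(1+s)\Delta_{\mathbf P}-sR_{\mathbf P}$. Let $\mathcal L_s^{\rm op}$ be the supremum of $(1+s)\Delta-sR_{\rm sum}$ over $\mathcal{RI}$.

**Corollary 1.** *Under the assumptions of Theorem 1, for all $s>0$,*

$$\max_{\mathbf P}\mathcal L_s(\mathbf P)\le\mathcal L_s^{\rm op}\le\max_{\mathbf P}\mathcal L_{2s/\chi}(\mathbf P)+\frac{2s}{\chi}\,\kappa.\tag{7}$$

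*If $G$ is bipartite and $\mathbf P$ maximizes $\mathcal L_s$, then the least sum complexity in $\mathcal{RI}$ at relevance $\Delta_{\mathbf P}$ lies between $R_{\mathbf P}-\kappa$ and $R_{\mathbf P}$.*

*Proof.* Since $R_{\mathbf P}\ge I(X;U)$, the pair $(\Delta_{\mathbf P},R_{\mathbf P})$ is attained by (5). This gives the lower bound.

For a tuple in $\mathcal{RI}$, apply (4) to (6) with $\mathcal S=\emptyset$ and $\mathcal S=\mathcal K$. We obtain encoders with

$$I(Y;U|T)\ge\Delta,\qquad \sum_kI(X_k;U_k|Y,T)\le\tfrac\chi2(R_{\rm sum}-\Delta)+\kappa.$$

Choosing the best value of $T$ gives the upper bound. The last statement follows from (7) with $\chi=2$. ∎

**Remark 2.** The variational bound in [2, Lemma 1] does not use conditional independence. Corollary 1 therefore also describes the optimum of the variational cost that the algorithms of [2] seek to maximize.

### C. Odd Cycles

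We now show that bipartiteness is necessary. This remains true if single-letter encoders are charged only the smaller complexity $I(X;U|T)$ and are also allowed to lose relevance.

**Theorem 2.** *Let $G$ be a graph that is not bipartite, and let $\delta,\gamma>0$. There is a $G$-Markov source with $\kappa\le\delta$, and a tuple $(\Delta,R_1,\dots,R_K)\in\mathcal{RI}$, such that no single-letter encoders satisfy both*

$$I(Y;U|T)\ge\Delta-\gamma\quad\text{and}\quad I(X;U|T)\le R_{\rm sum}+\gamma.$$

*Moreover, no tuple of $\mathcal{RI}_1$ has relevance at least $\Delta-\gamma$ and sum complexity at most $R_{\rm sum}+\gamma$, and $\mathcal L_1^{\rm op}\ge\max_{\mathbf P}\mathcal L_1(\mathbf P)+\gamma$.*

*Proof.* See Sections IV-B and IV-C. ∎

Thus the supremum of $\mathcal L_1^{\rm op}-\max_{\mathbf P}\mathcal L_1(\mathbf P)$ over $G$-Markov sources with $\kappa\le\delta$ is at most $\delta$ if $G$ is bipartite, and is infinite otherwise.

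**Remark 3.** The gain comes from the difference between integral and fractional vertex covers. In our source, each edge forces one of its two single-letter encoders to disclose a long address almost completely. On a cycle of length $2m+1$, this costs $m+1$ addresses. A code acting on two samples sends the sum of the two addresses, so each encoder pays for half an address per sample, and the total is $m+\frac12$.

### D. Other Distortion Measures

Let $Y$ be constant, and suppose that the decoder must output symbols $\hat z$ with average distortion $\mathbb E\,\mathsf d(X,\hat Z)\le D$, for a bounded function $\mathsf d$. Let $R^*(D)$ be the optimal sum rate. Let $R_{\rm BT}(D)$ be the minimum of $I(X;U|T)$ over pmfs (3) and maps $\hat z(u,t)$ that meet the constraint. Put

$$\kappa':=H(X)-\sum_kH(X_k|X_{\mathcal K\setminus k}).$$

Then $\kappa'\le\kappa$, and $\kappa'=I(X_1;X_2)$ when $K=2$.

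**Theorem 3.** *(i) Under the assumptions of Theorem 1, for every distortion measure and every feasible $D$,*

$$R^*(D)\le R_{\rm BT}(D)\le\tfrac\chi2R^*(D)+\kappa'.$$

*(ii) For every $\delta\in(0,1)$, there are three sources with $\kappa\le\delta$ and a distortion measure such that $R_{\rm BT}(0)\ge(\frac43-\delta)R^*(0)+1/\delta$.*

*Proof.* See Section IV-D. ∎

**Remark 4.** We do not determine the best multiplicative factor for $\chi\ge3$. For three sources and general distortion measures, it lies between $4/3$ and $3/2$. For relevance, Theorem 2 shows that the last term in (6) cannot be deleted, but it does not identify the best coefficient.

## IV. Proofs

### A. Proof of Theorem 1

*Inner bound.* This part adapts the supermodularity argument of [3]. Let a tuple satisfy (4), and define

$$h(\mathcal S)=I(X_{\mathcal S};U_{\mathcal S}|U_{\mathcal S^c},T)-\sum_{k\in\mathcal S}R_k.$$

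By (3), the first term equals $H(U_{\mathcal S}|U_{\mathcal S^c},T)-\sum_{k\in\mathcal S}H(U_k|X_k,T)$, so $h$ is supermodular. The same term is at most $I(Y;U_{\mathcal S}|U_{\mathcal S^c},T)+\sum_{k\in\mathcal S}I(X_k;U_k|Y,T)$. Hence (4) gives $h(\mathcal S)\le I(Y;U|T)-\Delta$ for all $\mathcal S$.

The function $\bar h(\mathcal S)=\max_{\mathcal A\subseteq\mathcal S}h(\mathcal A)$ is nondecreasing and supermodular, with $\bar h(\emptyset)=0$. Set

$$e_k=\bar h(\{1,\dots,k\})-\bar h(\{1,\dots,k-1\})\ge0.$$

Supermodularity gives $\sum_{k\in\mathcal S}e_k\ge\bar h(\mathcal S)\ge h(\mathcal S)$. The rates $R_k+e_k$ therefore satisfy (5) and attain relevance $I(Y;U|T)$.

Now delete $ne_k$ nats from the $k$-th index. The relevance drops by at most $\sum_ke_k=\bar h(\mathcal K)\le I(Y;U|T)-\Delta$, up to vanishing rounding terms. So the tuple lies in $\mathcal{RI}$.

*Outer bound.* Since $\mathcal{RI}_1$ is closed, it suffices to treat a tuple achieved by a code of length $n$. Put

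$$\Omega_k=(Y^n,X^n_{\mathcal K\setminus k}),\qquad r_k=\tfrac1nH(J_k|\Omega_k).$$

All indices other than $J_k$ are functions of $\Omega_k$. The chain rule thus gives $H(J_{\mathcal S}|Y^n,J_{\mathcal S^c})\ge n\sum_{k\in\mathcal S}r_k$, and so

$$\Delta\le\sum_{k\in\mathcal S}(R_k-r_k)+\tfrac1nI(Y^n;J_{\mathcal S^c}).\tag{8}$$

Taking $\mathcal S=\mathcal K$ shows that $\sum_kr_k\le R_{\rm sum}-\Delta$.

We need a random probability vector $(\Theta_1,\dots,\Theta_\chi)$ whose coordinates are each uniform on $[0,2/\chi]$. Such couplings are classical [22]. For $\tau$ uniform on $[0,1]$, the pair $(\tau,1-\tau)$ has sum $1$. The triple $(\tau,\ \tau+\frac12\bmod1,\ -2\tau\bmod1)$ has sum $\frac32$ almost surely. Concatenate pairs, with one triple if $\chi$ is odd, and multiply by $2/\chi$.

Let $c:\mathcal K\to\{1,\dots,\chi\}$ be a proper coloring. Independently of the source, draw $\Theta$ and an independent uniform index $Q\in\{1,\dots,n\}$. Given these, assign to the samples $j\ne Q$ independent colors $\Gamma_j$ with law $\Theta$. Define

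$$T=\Big(Q,\ \big(\Gamma_j,\ Y_j,\ (X_{k,j})_{k:\,c(k)\ne\Gamma_j}\big)_{j\ne Q}\Big),\qquad (X,Y)=(X_{\mathcal K,Q},Y_Q),\qquad U_k=J_k.$$

The pair $(X,Y)$ has the source law and is independent of $T$. A clique contains at most one vertex of each color. By Definition 2, the undisclosed symbols $X_{k,j}$, $j\neq Q$, are therefore mutually independent given $T$, and they are independent of $(X,Y)$. The index $J_k$ is a function of $X_k$, $T$ and the undisclosed symbols of view $k$. Thus (3) holds.

Since $T$ contains all the other labels,

$$\tfrac1nI(Y^n;J_{\mathcal S^c})=\tfrac1n\sum_iI(Y_i;J_{\mathcal S^c},Y^{i-1})\le I(Y;U_{\mathcal S^c}|T).\tag{9}$$

To bound the complexity, fix $k$. For $\theta\in[0,1]$, let $g(\theta)$ be the average of $I(X_{k,i};J_k|\Omega_k,X_{k,\mathcal D})$, where $i$ is uniform and $\mathcal D$ contains each $j\ne i$ independently with probability $1-\theta$. If $\theta$ is itself uniform, then $\mathcal D$ is distributed as the set of predecessors of $i$ in a uniformly random order. The chain rule gives

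$$\int_0^1g(\theta)\,d\theta=\tfrac1nI(X_k^n;J_k|\Omega_k)=r_k.$$

Fix $Q=i$ and the colors, and let $\mathcal D=\{j\ne i:\Gamma_j\ne c(k)\}$. Then $(Y,X_{\mathcal K\setminus k},T)$ is a function of $(\Omega_k,X_{k,\mathcal D})$. The entropy of $X_{k,i}$ is the same given either collection, because the samples are independent. Passing to the larger collection can therefore only increase the conditional mutual information between $X_{k,i}$ and $J_k$. Averaging, and using $g\ge0$, we get

$$I(X_k;U_k|Y,X_{\mathcal K\setminus k},T)\le\mathbb E\,g(\Theta_{c(k)})=\frac\chi2\int_0^{2/\chi}g(\theta)\,d\theta\le\frac\chi2r_k.\tag{10}$$

Finally, by (3) and data processing,

$$I(X_k;U_k|Y,T)=I(X_{\mathcal K\setminus k};U_k|Y,T)+I(X_k;U_k|Y,X_{\mathcal K\setminus k},T)\le\kappa_k+\tfrac\chi2r_k.$$

Together with (8) and (9), this shows that the tuple (6) satisfies (4). ∎

### B. Three Lemmas

Let $K=2m+1\ge3$, and consider the cycle with edges $(k,k+1)$, indices being taken modulo $K$. Fix $0<\rho\le1/(4K)$. Let $N$ be a large odd integer and $\ell=\lceil\log^2N\rceil$.

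**Lemma 1.** *For large $N$, there is a set $\mathcal F\subseteq\mathbb Z_N^2$ with $|\mathcal F|\le2\rho N^2$ and the following property. For all $w\in\mathbb Z_N^2$ and all $\mathcal I,\mathcal J\subseteq\mathbb Z_N$ of size $\ell$,*

$$\big|\{x\in\mathcal I\times\mathcal J:\ x\notin\mathcal F,\ w-x\in\mathcal F\}\big|\ge\rho\ell^2/2.$$

*Proof.* Put each pair in $\mathcal F$ independently with probability $\rho$, and fix $w,\mathcal I,\mathcal J$. At most one $x$ satisfies $x=w-x$, so the count has mean at least $(\ell^2-1)\rho(1-\rho)\ge0.7\rho\ell^2$. It depends on at most $2\ell^2$ indicators, each of which changes it by at most $2$. By McDiarmid's inequality, the required bound fails with probability at most $e^{-\rho^2\ell^2/100}$.

There are at most $N^{2\ell+2}$ choices of $w,\mathcal I,\mathcal J$, so the total failure probability tends to zero. By Markov's inequality, the size bound holds with probability at least $1/2$. ∎

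Let the *addresses* $A=(A_1,\dots,A_K)$ be uniform on

$$\mathcal E=\{a\in\mathbb Z_N^K:\ (a_k,a_{k+1})\notin\mathcal F\text{ for all }k\}.$$

The density $\mu=|\mathcal E|/N^K$ is at least $1-2K\rho\ge\frac12$. Since $H(A)=K\log N-\log(1/\mu)$,

$$I(A_k;A_{\mathcal K\setminus k})\le\log\frac1\mu,\qquad\sum_kH(A_k)-H(A)\le\log\frac1\mu.\tag{11}$$

For $w\in\mathbb Z_N^K$, call the edge $(k,k+1)$ *violated* if $(w_k-a_k,\,w_{k+1}-a_{k+1})\in\mathcal F$. Let $v(a,w)$ be the number of violated edges. Observe that

$$v(a,a+a')=v(a',a+a')=0\quad\text{for all }a,a'\in\mathcal E.\tag{12}$$

So violations can be avoided on two samples at once, at a cost of $(m+\frac12)\log N$ per sample. A single sample is more expensive.

**Lemma 2.** *Let the $U_k$ be generated from the $A_k$ by independent channels, and let $W\in\mathbb Z_N^K$ be any function of $U$. Then*

$$I(A;U)+\frac{2\log N}{\rho}\,\mathbb E\,v(A,W)\ge(m+1)\log N-O(\log\log N),$$

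*where the implied constant depends only on $K$.*

*Proof.* Let $\nu_k(u_k)$ and $\pi_k(a_k|u_k)$ be the output law and the posterior of the $k$-th channel under a uniform input. The true joint law is

$$p(a,u)=\mu^{-1}\,\mathbf 1\{a\in\mathcal E\}\prod_k\nu_k(u_k)\pi_k(a_k|u_k).\tag{13}$$

Call vertex $k$ *hidden* if $\pi_k(A_k|U_k)\le\ell^{-2}$. For each $u_k$, at most $\ell^2$ addresses exceed this threshold. Hence

$$H(A_k|U_k)\le\log(2\ell^2)+\Pr(k\text{ hidden})\log N.\tag{14}$$

Consider the edge $(1,2)$. Fix $u$, which determines $w$, and fix $a_3,\dots,a_K$ satisfying the constraints of $\mathcal E$ among themselves. Let $\alpha(a_1)=\pi_1(a_1|u_1)$ if this value is at most $\ell^{-2}$ and $(a_K,a_1)\notin\mathcal F$, and let $\alpha(a_1)=0$ otherwise. Define $\alpha'(a_2)$ in the same way from $\pi_2$ and the condition $(a_2,a_3)\notin\mathcal F$. We claim that

$$\|\alpha\|_1\|\alpha'\|_1\le\frac1\ell+\frac2\rho\sum_{x\notin\mathcal F,\ (w_1,w_2)-x\in\mathcal F}\alpha(x_1)\alpha'(x_2).\tag{15}$$

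Both norms are at most $1$, so this is clear if either is below $1/\ell$. Otherwise, each normalized vector has entries at most $1/\ell$, and so it is a convex combination of uniform laws on sets of size $\ell$. Lemma 1 then gives (15).

Sum (15) over $u$ and $a_3,\dots,a_K$ with weights $\mu^{-1}\prod_k\nu_k(u_k)\prod_{k\ge3}\pi_k(a_k|u_k)$, whose total is at most $2$. By (13),

$$\Pr(1\text{ and }2\text{ hidden})\le\frac2\ell+\frac2\rho\Pr\big((1,2)\text{ violated}\big).$$

The same bound holds for every edge.

An independent set of the cycle has at most $m$ vertices. The number of hidden vertices is thus at most $m$ plus the number of edges with both ends hidden, which gives

$$\sum_k\Pr(k\text{ hidden})\le m+\frac{2K}\ell+\frac2\rho\,\mathbb E\,v(A,W).$$

Substitute this and (14) into $I(A;U)\ge K\log N-\log2-\sum_kH(A_k|U_k)$. ∎

The next lemma lets us express violations as a loss of relevance. Let $\mathbb F$ be a field with $q$ elements, and put $M=\log q$. A *table* $B=(B_a)_{a\in\mathbb Z_N}$ is uniform on $(\mathbb F^2)^N$. A *probe* of it is $V=(\xi_a,\langle\xi_a,B_a\rangle)_{a\in\mathbb Z_N}$, where the $\xi_a$ are fresh independent uniform nonzero vectors of $\mathbb F^2$. The lemma says that an efficient description of the probe must essentially list some entries of the table.

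**Lemma 3.** *Let $U$ be jointly distributed with a table $B$, and put $d=I(B;U)-2I(V;U)$. Then $d\ge0$, and there is a set $\Sigma\subseteq\mathbb Z_N$, a function of $(B,U)$, such that*

$$I(B;U)\ge2M\,\mathbb E|\Sigma|-d-3N,\qquad I(B;U|\Sigma,B_\Sigma)\le d+3N.$$

*Proof.* Complete each $\xi_a$ to a uniformly random basis $(\xi_a,\xi_a')$. Given the bases, the two resulting probes are independent and together determine $B$. Hence $I(B;U)\ge2I(V;U)$.

Let $B'$ be a conditionally independent copy of $B$ given $U$. Then

$$I(V;U)=NM+\mathbb E\log\Pr\big(\langle\xi_a,B_a'-B_a\rangle=0\text{ for all }a\ \big|\ \xi,B,U\big).$$

If $B'$ and $B$ agree exactly on a set $\mathcal A$, this event has probability $(q+1)^{|\mathcal A|-N}\le q^{|\mathcal A|-N}$ over $\xi$. Write $p_{\mathcal A}(\cdot|u)$ for the conditional pmf of $B_{\mathcal A}$. Jensen's inequality in $\xi$ gives

$$I(V;U)\le\mathbb E\log\sum_{\mathcal A\subseteq\mathbb Z_N}q^{|\mathcal A|}p_{\mathcal A}(B_{\mathcal A}|U).$$

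Let $\Sigma$ be the set that gives the largest term, with ties broken by a fixed rule. Put $\sigma=\mathbb E|\Sigma|$, $\eta=H(B_\Sigma|\Sigma,U)$ and $\lambda=N\log2$. Gibbs' inequality gives $\mathbb E[-\log p_\Sigma(B_\Sigma|U)]\ge\eta$, so

$$I(V;U)\le M\sigma-\eta+\lambda.\tag{16}$$

Next put $\eta'=2M(N-\sigma)-H(B|U,\Sigma,B_\Sigma)$. Since $H(B|\Sigma,B_\Sigma)\le2M(N-\sigma)$, we have $\eta'\ge I(B;U|\Sigma,B_\Sigma)\ge0$. By the chain rule,

$$I(B;U)=2M\sigma+\eta'-\eta-H(\Sigma|U)\ge2M\sigma+\eta'-\eta-\lambda.\tag{17}$$

Subtracting twice (16) from (17) yields $\eta+\eta'\le d+3\lambda$. Both claims follow from this and (17), because $4\lambda\le3N$. ∎

### C. Proof of Theorem 2

Choose an odd cycle in $G$ and make all other views constant. We may then assume that $G$ is the cycle of Section IV-B. Choose $\rho$ small enough that $K\log\frac1{1-2K\rho}\le\delta$.

For encoders without time-sharing, define

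$$\Lambda(U)=I(Y;U)-I(X;U|Y)=2I(Y;U)-I(X;U).$$

We will construct a source and a tuple in $\mathcal{RI}$ with

$$2\Delta-R_{\rm sum}\ge\sup_U\Lambda(U)+\tfrac12\log N-O(\log\log N).\tag{18}$$

For large $N$ the excess is above $3\gamma$, which gives the first claim after averaging over $T$. The other two claims follow because $I(X;U|Y)\le\sum_kI(X_k;U_k|Y)$. Indeed, this gives $\mathcal L_1\le\Lambda$, and adding the cases $\mathcal S=\emptyset$ and $\mathcal S=\mathcal K$ of (4) gives $2\Delta-R_{\rm sum}\le\sup\Lambda$ on $\mathcal{RI}_1$.

**Step 1: the source.** To each $a\in\mathcal E$ attach a list of $L=K(1+|\mathcal F|)$ subsets of $\mathcal K\times\mathbb Z_N$, called *clauses*:

- for each $k$, the set $\{k\}\times\mathbb Z_N$;
- for each $k$ and each $(z,z')\in\mathcal F$, the set $\{k,k+1\}\times\mathbb Z_N$ with the two points $(k,a_k+z)$ and $(k+1,a_{k+1}+z')$ removed.

The set $\{(k,w_k):k\in\mathcal K\}$ meets every clause exactly when $v(a,w)=0$. Put

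$$\beta=\frac1{2L},\qquad\varepsilon=\frac{2\log N}{\rho\beta M}.\tag{19}$$

We fix $N$ and then take $q$ large, so that $\varepsilon$ is as small as needed. We write $O_N(1)$ for quantities bounded independently of $q$ and of the encoders.

View $k$ is $X_k=(A_k,B_k,C_k)$. Here $A$ is the address vector, and $B_1,\dots,B_K$ are independent tables, independent of $A$. From now on $B=(B_1,\dots,B_K)$. Each *share* $C_k$ takes values in the same space $(\mathbb F^2)^{KN}$ as $B$. A mode $Z$, independent of $(A,B)$, determines the shares and the target.

- *Probe mode*, with probability $1-\varepsilon-\varepsilon\beta$. The shares are uniform and independent of everything else. The target is $Y=(Z,C,V)$, where $V=(V_1,\dots,V_K)$ and $V_k$ is a probe of $B_k$.
- *Blank mode*, with probability $\varepsilon\beta$. The shares are as above, and $Y=(Z,C)$.
- *Test mode*, with probability $\varepsilon$. Draw a uniform clause $\Phi$ from the list of $A$ and an independent uniform $\zeta\in\mathbb F^2$. The shares are uniform subject to $\sum_kC_k=B+\zeta\mathbf 1_\Phi$, where $\zeta\mathbf 1_\Phi$ equals $\zeta$ at the positions in $\Phi$ and zero elsewhere. The target is $Y=(Z,\Phi,X)$.

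In test mode, $Y$ determines $X$. In the other modes, given $Y$, the shares are fixed, the tables are independent of one another and of $A$, and $A$ is uniform on $\mathcal E$. So the source is $G$-Markov, and (11) gives $\kappa\le\delta$.

Call the law of $X$ in the first two modes the *base law*. In test mode, conditionally on $(A,\Phi)$, two facts hold.

- (a) The tuple $C$ is uniform and independent of $\zeta$. Its entropy $H_0$ is therefore the same in all modes.
- (b) The triple $(B,C_j,C_k)$ is uniform for any two views $j\ne k$, because a third share absorbs the constraint. In particular, the joint law of $A$ and any two views is the same in all modes.

**Step 2: an upper bound for single-letter encoders.** Since $C$ is a function of $Y$, appending $C_k$ to $U_k$ cannot decrease $\Lambda$. We assume that $U_k$ contains $C_k$.

Apply Lemma 3 to $(B_k,U_k)$, whose law does not depend on the mode. This gives $d_k\ge0$ and a set $\Sigma_k$. Put

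$$d=\sum_kd_k,\qquad\sigma=\sum_k\mathbb E|\Sigma_k|,\qquad\Sigma=\{(k,a):a\in\Sigma_k\}.$$

We have $I(Y;U)\le\log3+I(Y;U|Z)$. Separating the contribution $H_0$ of the shares in each mode gives

$$\Lambda(U)\le\log3+H_0+(1-\varepsilon-\varepsilon\beta)\Lambda_{\rm p}+\varepsilon\beta\,\Lambda_{\rm b}+\varepsilon\,\Lambda_{\rm t}.\tag{20}$$

Here $\Lambda_{\rm p}=2I(V;U)-I(A,B;U)$ and $\Lambda_{\rm b}=-I(A,B;U)$ are computed under the base law, while $\Lambda_{\rm t}=I(\Phi,A,B;U|C)$ is computed in test mode.

*Probe and blank modes.* Under the base law, the variables $A,B_1,\dots,B_K$ are independent, and $\Sigma$ is a function of $(B,U)$. Hence

$$I(A,B;U)=I(B;U)+I(A;B,U)\ge\sum_kI(B_k;U_k)+I(A;\Sigma).$$

Data processing and (11) give

$$\sum_kH(U_k|V)-H(U|V)\le\sum_kH(X_k|V)-H(X|V)=\sum_kH(A_k)-H(A)\le\log2.$$

Since $H(U_k|V)=H(U_k|V_k)$, it follows that $I(V;U)\le\sum_kI(V_k;U_k)+\log2$. With Lemma 3, these bounds yield

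$$\Lambda_{\rm p}\le2\log2-d-I(A;\Sigma),\qquad\Lambda_{\rm b}\le-2M\sigma+d+O_N(1).\tag{21}$$

*Test mode.* Let $\Pi_k=(\Sigma_k,(B_{k,a})_{a\in\Sigma_k})$. By the chain rule,

$$\Lambda_{\rm t}\le H(\Phi,A)+H(\Pi|\Phi,A,C)+I(B;U|\Pi,\Phi,A,C).$$

The first term is $O_N(1)$.

For the second, note that given $(\Phi,C)$ the table entries outside $\Phi$ are known, and those inside are functions of $\zeta$. So this term is at most $KN\log2+2M(1-\omega)$, where $\omega=\Pr(\Sigma\cap\Phi=\emptyset)$.

For the third, note that the pairs $(U_k,\Pi_k)$ are independent given $(X,\Phi)$, with laws that depend only on the respective $X_k$. So this term is at most

$$\sum_kI(B_k;U_k|\Pi_k,A_k,C_k)\le\sum_kI(B_k;U_k,A_k|\Pi_k)\le\sum_k(d_k+3N+\log N).$$

Here we used that $U_k$ contains $C_k$, and then Lemma 3. Therefore

$$\Lambda_{\rm t}\le2M(1-\omega)+d+O_N(1).\tag{22}$$

*Combining the modes.* Insert (21) and (22) into (20). For small $\varepsilon$, the total coefficient of $d\ge0$ is negative. Since $I(A;\Sigma)=O_N(1)$, we obtain

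$$\Lambda(U)\le H_0+3-I(A;\Sigma)+2M\varepsilon(1-\omega-\beta\sigma)+\varepsilon\,O_N(1).\tag{23}$$

A clause involves at most two views. By (b), $L\omega$ is thus the expected number of clauses missed by $\Sigma$ under the base law.

Let $W_k$ be the least element of $\Sigma_k$, or $0$ if $\Sigma_k$ is empty. Let $n_0$ count the views with $\Sigma_k=\emptyset$, and let $n_2$ count those with $|\Sigma_k|\ge2$. Let $v'$ count the edges violated by $W$ for which both sets $\Sigma_k,\Sigma_{k+1}$ are singletons. Then at least $n_0+v'$ clauses are missed, and

$$\sum_k|\Sigma_k|\ge K-n_0+n_2,\qquad v(A,W)\le2(n_0+n_2)+v'.$$

Since $1/L=2\beta$,

$$\omega+\beta\sigma\ge\beta K+\beta\,\mathbb E[n_0+n_2+2v']\ge\beta K+\tfrac\beta2\,\mathbb E\,v(A,W).$$

Put $\Lambda_0=H_0+2M\varepsilon(1-\beta K)$. For large $q$, (19) and (23) now give

$$\Lambda(U)\le\Lambda_0+4-I(A;\Sigma)-\frac{2\log N}\rho\,\mathbb E\,v(A,W).$$

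Under the base law, the $\Sigma_k$ are generated from the $A_k$ by independent channels. Lemma 2 applies to them, and so

$$\sup_U\Lambda(U)\le\Lambda_0-(m+1)\log N+O(\log\log N).\tag{24}$$

**Step 3: a code on two samples.** Let $(X,Y)$ and $(X',Y')$ be independent samples. Encoder $k$ now computes $W_k=A_k+A_k'$ and forms

$$U_k^*=\big(W_k,\ C_k,\ B_{k,W_k},\ C_k',\ B'_{k,W_k}\big).$$

Apply (5) to the source whose samples are such pairs. This gives a tuple in $\mathcal{RI}$ with $\Delta=\frac12I(Y,Y';U^*)$ and $R_{\rm sum}=\frac12H(U^*)$. Hence

$$2\Delta-R_{\rm sum}=\tfrac12I(Y,Y';U^*)-\tfrac12H(U^*|Y,Y').$$

Write $B_W=(B_{k,W_k})_k$. By the independence of $Y$ and $Y'$, and the symmetry between the samples,

$$\tfrac12I(Y,Y';U^*)\ge I(Y;W,C,B_W)\ge H(C,B_W|W,Z)-H(B_W|W,Y),$$

$$\tfrac12H(U^*|Y,Y')\le\tfrac K2\log N+H(B_W|W,Y).$$

Given $Y$, a table entry has $q$ possible values in probe mode, $q^2$ in blank mode and one in test mode. Thus

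$$H(B_W|W,Y)\le(1-\varepsilon-\varepsilon\beta)KM+2\varepsilon\beta KM.$$

Outside test mode, $(C,B_W)$ is uniform given $W$. In test mode, the selected positions meet $\Phi$ by (12), so $(C,B_W)$ determines $\zeta$ once $(A,A',\Phi)$ is given. With (a), this yields

$$H(C,B_W|W,Z)\ge H_0+2(1-\varepsilon)KM+2\varepsilon M.$$

Combining these bounds,

$$2\Delta-R_{\rm sum}\ge H_0+2M\varepsilon(1-\beta K)-\tfrac K2\log N=\Lambda_0-\big(m+\tfrac12\big)\log N.$$

Comparison with (24) proves (18). ∎

### D. Proof of Theorem 3

(i) The first inequality is the Berger–Tung theorem. For the second, apply the construction of Section IV-A, with $Y$ constant, to a code of length $n$. The $Q$-th output of the decoder is a function of $(U,T)$, and its expected distortion is the average distortion of the code.

By the chain rule and (3),

$$H(X|U,T)\ge\sum_kH(X_k|X_{\mathcal K\setminus k},U,T)=\sum_kH(X_k|X_{\mathcal K\setminus k},U_k,T).$$

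Using (10) and $r_k\le R_k$, we obtain

$$I(X;U|T)\le\kappa'+\sum_kI(X_k;U_k|X_{\mathcal K\setminus k},T)\le\kappa'+\tfrac\chi2R_{\rm sum}.$$

The auxiliary alphabets in $R_{\rm BT}$ can be bounded, so the inequality passes to limits of codes.

(ii) Take $K=3$, $X_k=A_k$ and $\mathsf d=v$, with $\rho$ small enough that (11) gives $\kappa\le\delta$. By (12), sending $A_k+A_k'$ for each pair of samples achieves zero distortion, so $R^*(0)\le\frac32\log N$. Lemma 2, applied for each value of $T$, gives $R_{\rm BT}(0)\ge2\log N-O(\log\log N)$. The claim follows for large $N$. ∎

## References

[1] N. Tishby, F. C. Pereira and W. Bialek, "The information bottleneck method," *Proc. Allerton Conf.*, 1999.

[2] I. Estella Aguerri and A. Zaidi, "Distributed variational representation learning," arXiv:1807.04193, 2018.

[3] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

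[4] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, *Multiterminal Source Coding*, Ph.D. thesis, Cornell University, 1978.

[5] T. S. Han and K. Kobayashi, "A unified achievable rate region for a general class of multiterminal source coding systems," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[6] G. Pichler, P. Piantanida and G. Matz, "Distributed information-theoretic clustering," arXiv:1602.04605, 2016.

[7] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[8] D. Krithivasan and S. S. Pradhan, "Distributed source coding using Abelian group codes: A new achievable rate-distortion region," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] A. B. Wagner, B. G. Kelly and Y. Altuğ, "Distributed rate-distortion with common components," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

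[10] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding over networks," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[11] M. Gastpar, "The Wyner–Ziv problem with multiple sources," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[12] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[14] "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050, 2026.

[15] "Sum-rate of two-terminal source coding with doubly symmetric binary sources and equal Hamming distortion," arXiv:2612.36420, 2026.

[16] N. Friedman, D. Geiger and M. Goldszmidt, "Bayesian network classifiers," *Machine Learning*, vol. 29, 1997.

[17] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

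[18] B. Barak, M. Braverman, X. Chen and A. Rao, "How to compress interactive communication," *SIAM J. Comput.*, vol. 42, 2013.

[19] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[20] R. Impagliazzo, L. A. Levin and M. Luby, "Pseudo-random generation from one-way functions," *Proc. STOC*, 1989.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[22] N. Gaffke and L. Rüschendorf, "On a class of extremal problems in statistics," *Math. Operationsforsch. Statist. Ser. Optim.*, vol. 12, 1981.
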